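# Reduced-Order Neural Networks of Linear Size with Worst-Case Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before a large neural network is replaced by a smaller one, it is useful to know how many neurons are needed to meet an error tolerance for every input. This paper gives nearly optimal bounds for that number. Every ReLU layer with $d$ inputs and outputs, however wide, can be reduced to $O(d\varepsilon^{-2}\log(2/\varepsilon))$ of its own neurons with worst-case error $\varepsilon$, measured relative to the spectral norms of its weights. Some layers need $\Omega(d\varepsilon^{-2})$ neurons for $\varepsilon\ge d^{-1/2}$, even when new neurons may be synthesized. For arbitrary Lipschitz activation functions and $\varepsilon\ge(\log d)^{-1/16}$, the optimal order of reduction by selecting and rescaling neurons is $\Theta(d\varepsilon^{-2}\log\log d)$. The upper bounds hold with stable ranks in place of $d$, extend to deep networks and nearly preserve the network's Lipschitz bound. They also give a semi-definite programme, free of bilinear terms, that certifies both the order and the error of a reduced network. The main tool is a nonlinear counterpart of the Batson–Spielman–Srivastava sparsification theorem.

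## I. Introduction

Neural networks are often trained at a size that is too large for the hardware on which they must run. When the network is part of a controller or another safety-critical system, its smaller replacement should be accurate on every admissible input. For linear systems, model reduction provides such guarantees and states in advance which order achieves a given error [1]. Drummond, Turner and Duncan [2] posed the corresponding problem for neural networks. Building on the quadratic constraints of [3], they computed a reduced network and a worst-case error bound from a semi-definite programme (SDP). Their method finds the order by trial and convexifies a bilinear matrix inequality by restricting its multipliers. It does not say when a small, accurate network exists. Conservatism, scalability and the bilinearity were left as open problems.

Two lines of work bear on this question. The first is provable network compression. Most of its guarantees refer to a data set or an input distribution [4]–[7]. The coreset methods of [8], [9] are independent of the data, but control the neurons of the following layer one at a time. Recently, [10] obtained uniform bounds for deep networks with analytic activation functions. The width there is $O(\log(1/\varepsilon)^{d})$ for $d$ inputs, and the ReLU is left open.

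The second line is sparsification. For a *linear* layer, the theorem of Batson, Spielman and Srivastava [11] shows that $O(d/\varepsilon^2)$ neurons suffice, and [12] replaces $d$ by a stable rank. Reis and Rothvoss [13] recently proved the same order for sums of absolute values, which covers a ReLU layer with a *single output*. A layer with many outputs leads instead to a sum of signed, non-convex terms of quadratic growth. The chaining bounds for sums of quadratic growth in [14], [15] lose a logarithm of the dimension, as independent sampling must.

*Contribution.* This paper proves a linear-size sparsification theorem for such sums (Theorem 1). It has three consequences.

1. Every hidden layer of a deep ReLU network can be reduced to a width proportional to the stable ranks of its two weight matrices. There is no further dependence, not even a logarithmic one, on the input dimension or the original widths. Other Lipschitz activation functions cost a double logarithm of the stable ranks (Theorem 2).
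2. For ReLU networks with arbitrary skip connections, a convex programme certifies an achievable order and error bound (Proposition 1).
3. For one hidden layer, the ReLU bound is optimal up to the factor $\log(2/\varepsilon)$. The bound for general activation functions is optimal up to a constant among reweighted sub-networks, so the double logarithm cannot be removed (Theorem 3).

The linear-size bounds are existence results. A simple randomized algorithm attains them up to logarithmic factors (Proposition 2).

Several ingredients are borrowed. The passage from a Gaussian estimate to sparse weights follows [16], [17]. The estimate itself uses sampling by scale [18], hashing [19], unbiased random descriptions [20] and a discrete form of the interpolation argument of [21]. The new step is a multi-level code that describes a *mixture* of inputs at a cost free of dimensional logarithms.

### A. Notation

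The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The stable rank of $W\ne0$ is $\operatorname{sr}(W)=\|W\|_F^2/\|W\|^2\le\operatorname{rank}W$. The size of a set $J$ is $|J|$, and $[m]=\{1,\dots,m\}$. The letters $C,c$ denote positive constants that may change from line to line. They are absolute, except that in Theorem 1, Proposition 2 and their proofs they may depend on the integer $q$.

### B. Neural networks

The full-order network $f:\mathbb R^{n_x}\to\mathbb R^{n_f}$ has $l$ hidden layers, of widths $n_1,\dots,n_l$. The reduced-order network $g$ has widths $m_1,\dots,m_l$. Activation functions act element-wise on vectors.

## II. Problem statement

Consider the network
$$x^0=x,\qquad x^{k+1}=\phi(W^kx^k+b^k)\quad(0\le k<l),\qquad f(x)=W^lx^l+b^l, \tag{1}$$
where $\phi$ is 1-Lipschitz and every $W^k$ is nonzero. Its standard Lipschitz bound is $\Pi=\prod_{k=0}^l\|W^k\|$.

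The reduced networks constructed here are *reweighted sub-networks*
$$z^0=x,\qquad z^{k+1}=\phi(W^kS_kz^k+\beta^k),\qquad g(x)=W^lS_lz^l+\beta^l, \tag{2}$$
where $S_0=I$ and $S_1,\dots,S_l$ are non-negative diagonal matrices. A neuron whose entry in $S_k$ is zero has no effect and is deleted. Thus $m_k$ is the number of nonzero entries of $S_k$.

The problem is to bound the widths needed to achieve $\|f(x)-g(x)\|\le\varepsilon\Pi\rho$ on a whole ball of radius $\rho$. For the ReLU, the aim is the quadratic error bound used in [2],
$$\|f(x)-g(x)\|^2\le\gamma_x\|x\|^2+\gamma, \tag{3}$$
which will be obtained on all of $\mathbb R^{n_x}$.

## III. Quadratic constraints

This section shows that the error caused by deleting neurons can be made to satisfy a quadratic constraint, just as the activation functions do.

### A. Quadratic constraint: Activation functions

The slopes of the ReLU lie in $[0,1]$, which gives the following standard constraint [3].

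**Lemma 1.** If $\phi$ is the ReLU and $\Lambda\succeq0$ is diagonal, then for all $\zeta,\xi$,
$$(\phi(\zeta)-\phi(\xi))^T\Lambda\big(\zeta-\xi-\phi(\zeta)+\phi(\xi)\big)\ge0 .$$

When the output of a layer is tested against a vector, each neuron contributes a term of the form $p_1\phi(p_2)$. The next definition isolates the property of these terms that is needed.

**Definition 1.** A function $h:\mathbb R^q\to\mathbb R$ is *admissible* if $h(0)=0$ and
$$|h(p)-h(p')|\le(\|p\|+\|p'\|)\,\|p-p'\|\qquad\text{for all }p,p'.$$
It is *homogeneous* if also $h(tp)=t^2h(p)$ for all $t>0$.

If $h$ is admissible, then $|h(p)|\le\|p\|^2$, and $t^{-2}h(t\,\cdot)$ is admissible for every $t>0$. The function $p_1\phi(p_2)$ is admissible whenever $\phi$ is 1-Lipschitz and $\phi(0)=0$. It is homogeneous when $\phi(ts)=t\phi(s)$ for $t>0$, as for the ReLU and leaky ReLU. The *homogeneous case* means that all the functions involved have this property. Define
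$$\mathcal L(r,\varepsilon)=\begin{cases}\log(2/\varepsilon)&\text{in the homogeneous case,}\\ \log(2/\varepsilon)+\log\log(4r)&\text{in general.}\end{cases}$$

### B. Quadratic constraint: Sums of nonlinear terms

**Theorem 1.** Let $h_1,\dots,h_N$ be admissible and let $P_1,\dots,P_N\in\mathbb R^{q\times n}$ satisfy
$$\sum_jP_j^TP_j\preceq I,\qquad \sum_j\|P_j\|_F^2\le r,\qquad r\ge1 .$$
For every $\varepsilon\in(0,1]$ there are weights $\omega_j\ge0$, at most $Cr\varepsilon^{-2}\mathcal L(r,\varepsilon)$ of them nonzero, such that
$$\sup_{\|u\|\le1}\Big|\sum_j(\omega_j-1)h_j(P_ju)\Big|\le\varepsilon,\qquad \Big\|\sum_j(\omega_j-1)P_j^TP_j\Big\|\le\varepsilon. \tag{4}$$

*Proof.* See Appendices 1 and 2. ∎

No convexity, sign or symmetry condition is placed on the $h_j$.

### C. Quadratic constraint: Reduction error of a layer

**Corollary 1.** Let $\Phi:\mathbb R^N\to\mathbb R^N$ act element-wise through 1-Lipschitz functions $\phi_j$ with $\phi_j(0)=0$. Let $U\neq0$ have $N$ rows and $V$ have $N$ columns, with $\|U\|\le a$ and $\|V\|\le a'$, where $a'>0$. Put
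$$r=1+\|U\|_F^2/a^2+\|V\|_F^2/a'^2 .$$
For all $\rho>0$ and $\varepsilon\in(0,1]$ there is a diagonal $S\succeq0$, with at most $Cr\varepsilon^{-2}\mathcal L(r,\varepsilon)$ nonzero entries, such that
$$\|V(S-I)\Phi(Uy)\|\le\varepsilon aa'\rho\qquad\text{whenever }\|y\|\le\rho, \tag{5}$$
$$\|S^{1/2}U\|^2\le(1+\varepsilon)a^2,\quad \|VS^{1/2}\|^2\le(1+\varepsilon)a'^2,\quad \|S^{1/2}U\|_F^2\le2\|U\|_F^2. \tag{6}$$
In the homogeneous case, $\|V(S-I)\Phi(Uy)\|\le\varepsilon aa'\|y\|$ for all $y$.

*Proof.* See Appendix 3. ∎

## IV. Reduced-order neural network synthesis

The main result for networks gives a sufficient order directly in terms of the full-order weights.

**Theorem 2.** Consider (1), let $\varepsilon\in(0,1]$ and put $r_k=\operatorname{sr}(W^{k-1})+\operatorname{sr}(W^k)$.

(i) Suppose that $\phi(ts)=t\phi(s)$ for $t>0$ and that the biases are zero. Then there is a network (2) with
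$$m_k\le C\,r_k\,\frac{l^2}{\varepsilon^2}\log\frac{2l}{\varepsilon}$$
such that $\|f(x)-g(x)\|\le\varepsilon\Pi\|x\|$ for all $x$.

(ii) For any 1-Lipschitz $\phi$, any biases and any ball $\|x-x_0\|\le\rho$, there is a network (2) with
$$m_k\le C\,r_k\,\frac{l^2}{\varepsilon^2}\Big(\log\frac{2l}{\varepsilon}+\log\log(4r_k)\Big)$$
such that $\|f(x)-g(x)\|\le\varepsilon\Pi\rho$ on that ball.

In both cases $g$ is globally $(1+\varepsilon)\Pi$-Lipschitz.

*Proof.* See Appendix 3. ∎

**Remark 1.** A ReLU network with biases becomes bias-free when a constant unit is appended to the input and to each hidden layer. Part (i) then gives (3) with $\gamma_x=\gamma=\varepsilon^2\Pi^2$, where $\Pi$ and $r_k$ refer to the augmented matrices.

Next, consider a ReLU network with $N$ neurons in total, written in the implicit form
$$\check x=\phi(W\check x+W_0x+b),\qquad f(x)=W^f\check x+b^l. \tag{7}$$
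Here $W$ is any strictly lower triangular matrix, so arbitrary skip connections are allowed. For a diagonal $S\succeq0$, the reduced network is
$$\check z=\phi(WS\check z+W_0x+b),\qquad g(x)=W^fS\check z+b^l. \tag{8}$$
This is (7) driven by the disturbance $e=(S-I)\check z$. Corollary 1 supplies a quadratic constraint for $e$, so $S$ need not appear in the synthesis programme.

**Proposition 1.** Fix $\kappa_Q\ge\kappa_R>0$ and $\tau\ge\kappa_Q/\kappa_R$. Suppose that symmetric matrices $R,Q$, diagonal matrices $\Lambda_1,\Lambda_2\succeq0$ and scalars $\gamma_x,\gamma$ satisfy
$$R\succeq\kappa_RI,\qquad 0\preceq Q\preceq\kappa_QI,\qquad \kappa_Q\operatorname{tr}R^{-1}+\kappa_R^{-1}\operatorname{tr}Q\le\tau. \tag{9a}$$
Suppose also that, for all $z,v,e\in\mathbb R^N$, $x\in\mathbb R^{n_x}$ and $\iota\in\mathbb R$, with $\zeta=W(z+e)+W_0x+b\iota$,
$$\zeta^TR\zeta+2z^T\Lambda_1(\zeta-z)\le\gamma_x\|x\|^2+\gamma\iota^2+e^TQe, \tag{9b}$$
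$$\|W^f(v+e)\|^2+2v^T\Lambda_2\big(W(v+e)-v\big)\le e^TQe. \tag{9c}$$
Then some network (8) with at most $C\tau\log(2\kappa_Q/\kappa_R)$ neurons satisfies (3) for all $x$.

*Proof.* See Appendix 4. ∎

Conditions (9b) and (9c) are linear matrix inequalities, and (9a) becomes one after a Schur complement. Minimizing a weighted sum of $\gamma_x$ and $\gamma$ subject to (9) is therefore an SDP, in which the order enters through a convex trace constraint. The matrices $R^{-1}$ and $Q$ play the role of the generalized Gramians of [22].

**Remark 2.** Suppose that $\|W\|\le1/2$, $\|[W_0\ b]\|\le1$ and $\|W^f\|\le1$. For every $\varepsilon\in(0,1]$, (9) is then feasible with $\gamma_x=\gamma=13\varepsilon^2$ (see Appendix 4). At any depth, the total order is at most
$$C\big(1+\|W\|_*+\|[W_0\ b]\|_F^2+\|W^f\|_F^2\big)\,\varepsilon^{-2}\log(2/\varepsilon).$$

At a logarithmic cost in the order, the weights can be computed from the norms $\|P_j\|_F$ alone.

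**Algorithm 1** (input: the $P_j$ and a target order $M_*$).

1. Set $\omega_j=1$ for all $j$.
2. Let $M$ be the number of nonzero weights. If $M\le M_*$, stop.
3. Among these indices, select the $\lceil M/2\rceil$ with the smallest values of $\omega_j\|P_j\|_F^2$.
4. Draw independent uniform signs $s_j$ for the selected indices. Negate them all if fewer than half equal $-1$.
5. Replace each selected $\omega_j$ by $(1+s_j)\omega_j$ and return to step 2.

**Proposition 2.** In the setting of Theorem 1, let $\nu\in(0,1)$ and
$$M_*=Cr\varepsilon^{-2}\big(\log^3(2r/\varepsilon)+\log(1/\nu)\big).$$
The output of Algorithm 1 satisfies (4) with probability at least $1-\nu$.

*Proof.* See Appendix 2. ∎

## V. Examples

Two families of examples show how close the bounds are to optimal. Both have $l=1$, $n_x=n_f=d$ and $\|W^0\|=\|W^1\|=1$, so that $\Pi=1$ and $r_1\le2d$.

**Theorem 3.** Let $0<\varepsilon\le1/30$.

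(i) Let $d\ge4$ be a power of $4$. There is a bias-free ReLU network $f$ of this form with the following property. If
$$g(x)=Ax+a_0+\sum_{i=1}^Ma_i\,\phi_i(u_i^Tx),$$
with arbitrary weights and arbitrary Lipschitz functions $\phi_i$, satisfies $\|f(x)-g(x)\|^2\le\varepsilon^2(\|x\|^2+1)$ for all $x$, then $M\ge c\,d\min\{d,\varepsilon^{-2}\}$.

(ii) Let $\varepsilon\ge(\log d)^{-1/16}$. There are a 1-Lipschitz activation function and a network $f$ of this form such that every network (2) within $\varepsilon$ of $f$ on the unit ball has
$$m_1\ge c\,d\,\varepsilon^{-2}\log\log d .$$

*Proof.* See Appendix 5. ∎

By part (i), for $\varepsilon\ge d^{-1/2}$, freely synthesizing a new hidden layer improves the worst-case order for the ReLU by at most a factor $C\log(2/\varepsilon)$. Part (ii) matches Theorem 2(ii) up to a constant. It also shows that homogeneity cannot be dropped from the linear-size bound.

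## Conclusions

Every ReLU layer can be approximated, uniformly over its inputs, by a number of its own neurons that is linear in the stable ranks of its weights. General Lipschitz activation functions need a double-logarithmic factor more. These results give a priori orders for deep networks and a convex certificate for networks with skip connections. Two questions are not settled here: whether the factor $\log(2/\varepsilon)$ can be removed for the ReLU, and whether linear size can be reached in polynomial time.

## Appendices

### Appendix 1: A Gaussian width estimate

Consider $m$ admissible functions $h_j$ and matrices $P_j\in\mathbb R^{q\times n}$ with
$$\sum_{j=1}^mP_j^TP_j\preceq I,\qquad\|P_j\|_F^2\le\delta,\qquad 1/m\le\delta\le1/2. \tag{10}$$
Write $H(u)=(h_j(P_ju))_{j\in[m]}$. Set $\Upsilon=1$ in the homogeneous case and $\Upsilon=3\log_2m$ otherwise, and put $L=\log(\Upsilon/\delta)$. Let $G$ be a standard Gaussian vector in $\mathbb R^m$.

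**Lemma 2.** If $\mathcal C$ is the convex hull of $\{H(u):\|u\|^2\le m\}$, then
$$\mathbb E\max\{\langle G,z\rangle:z\in\mathcal C,\ \|z\|^2\le m\}\le Cm\sqrt{\delta L}.$$

Two known inequalities are used.

**(F1)** (Sudakov–Fernique [23].) If two separable Gaussian processes have the same mean function, and the increments of the first have variances no larger than those of the second, then the expected supremum of the first is no larger.

**(F2)** For any nonempty set of pairs $(y,a)\in\mathbb R^m\times\mathbb R$,
$$\mathbb E\exp\sup_{(y,a)}\big(\langle G,y\rangle-\tfrac12\|y\|^2+a\big)\le\exp\mathbb E\sup_{(y,a)}\big(\langle G,y\rangle+a\big).$$
This follows by taking $F(v)=\sup(\langle v,y\rangle+a)$ in the dual form of Talagrand's transportation inequality [24], [25], which states that $\mathbb E\exp\inf_v\{F(v)+\frac12\|G-v\|^2\}\le\exp\mathbb EF(G)$.

Fix a set $\Theta$ of at most $3^q$ unit vectors such that every $p\in\mathbb R^q$ has $\langle\theta,p\rangle\ge\|p\|/2$ for some $\theta\in\Theta$. A $1$-net of the sphere suffices. For $t\in2^{\mathbb Z}$, a *$t$-atom* is a vector $(t/\delta)P_j^T\theta$ with $j\in[m]$ and $\theta\in\Theta$. Its squared norm is at most $t^2/\delta$.

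**Lemma 3.** For each $u\in\mathbb R^n$ there are vectors $T_t=T_t(u)$, $t\in2^{\mathbb Z}$, such that $T_t$ is a sum of $n_t\le\delta\|u\|^2/t^2$ $t$-atoms and
$$\max_j\|P_j(u-T_t)\|\le2t .$$
Moreover, for every integer $a\ge0$,
$$\sum_t\big(\|T_t-T_{2^{-a}t}\|^2+n_tt^2/\delta\big)\le4(a+1)\|u\|^2 .$$

*Proof.* Choose a list of $t$-atoms, with length $n_t$ and sum $T_t$, that minimizes $\|u-T_t\|^2+c_t$, where $c_t=n_tt^2/\delta$. Repetitions are allowed. The minimum $\mathcal E_t$ lies in $[0,\|u\|^2]$, which bounds $n_t$.

Appending an atom $v$ cannot lower the objective, so $2\langle u-T_t,v\rangle\le\|v\|^2+t^2/\delta\le2t^2/\delta$. Thus $\langle\theta,P_j(u-T_t)\rangle\le t$ for all $j$ and $\theta$. This gives the first inequality.

Let $t'\le t$. A $t$-atom is a sum of $t/t'$ equal $t'$-atoms, so $\mathcal E_{t'}\le\mathcal E_t$. The midpoint of $T_t$ and $T_{t'}$ is a sum of $n_tt/t'+n_{t'}$ atoms of scale $t'/2$, whose cost is at most $(c_t+c_{t'})/4$. The parallelogram identity gives
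$$\mathcal E_{t'/2}\le\tfrac12(\mathcal E_t+\mathcal E_{t'})-\tfrac14\|T_t-T_{t'}\|^2-\tfrac14(c_t+c_{t'}).$$
Hence $\|T_t-T_{t'}\|^2+c_t\le4(\mathcal E_t-\mathcal E_{t'/2})$. Take $t'=2^{-a}t$ and sum over $t$. ∎

*Proof of Lemma 2.* Each $z$ is first written, up to a small error, as the mean of a random vector $\tilde z$. This vector is then described by a short discrete code and one continuous parameter. The code is handled by (F2) and the parameter by (F1).

**Step 1: Sampling by scale.** Let $\chi$ be the piecewise linear function that vanishes outside $[8,32]$ and has its only other breakpoint at $\chi(16)=1$. Then $\sum_{t\in2^{\mathbb Z}}\chi(s/t)=1$ for $s>0$. Put
$$\psi_{j,t}(p)=t^{-2}h_j(tp)\chi(\|p\|).$$
These functions are bounded by $C$, are $C$-Lipschitz and vanish for $\|p\|\le8$. In the homogeneous case they do not depend on $t$.

Fix $z=\sum_i\pi_iH(u_i)$, a finite convex combination with $\|u_i\|^2\le m$ and $\|z\|^2\le m$. For each $i$ and each dyadic $t\in[\delta,\sqrt m]$, independently create a Poisson number of *items*, with mean $\pi_it^2$. There are at most $3\log_2m$ such scales. For an item $\alpha$ created by $(i,t)$, and $s\in\mathbb Z$, put
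$$t(\alpha)=t,\qquad u^\alpha=u_i/t,\qquad T^\alpha_s=T_{2^st}(u_i)/t .$$
Then $T_s^\alpha$ is a sum of $2^s$-atoms, whose number is denoted $n_s^\alpha$, and $\|P_j(u^\alpha-T^\alpha_s)\|\le2^{s+1}$. Define
$$\tilde z_j=\sum_\alpha\psi_{j,t(\alpha)}(P_ju^\alpha).$$

The omitted scales matter only where $\|P_ju_i\|<32\delta$, so $|z_j-\mathbb E\tilde z_j|\le C\delta^2$. Also,
$$\operatorname{Var}\tilde z_j\le C\sum_i\pi_i\sum_{t\le\|P_ju_i\|/8}t^2\le C\sum_i\pi_i\|P_ju_i\|^2 .$$
Summing over $j$ gives
$$\mathbb E\|\tilde z\|^2\le Cm. \tag{11}$$
Lemma 3 gives
$$\mathbb E\sum_\alpha n^\alpha_s\le4^{1-s}\delta m,\qquad \mathbb E\sum_\alpha\|T_s^\alpha-T^\alpha_{s'}\|^2\le4(|s-s'|+1)m. \tag{12}$$

For $\eta=2^{-a}$, with $a\ge0$ an integer, we also have
$$\mathbb E\,\big|\{(j,\alpha):\|P_jT_s^\alpha\|>\eta\}\big|\le C(|s|+a+1)\eta^{-2}m. \tag{13}$$
Indeed, $\|P_j(u^\alpha-T^\alpha_{-a-3})\|\le\eta/4$. So a pair counted in (13) has either $\|P_ju^\alpha\|>\eta/4$ or $\|P_j(T_s^\alpha-T^\alpha_{-a-3})\|>\eta/2$. The expected number of pairs of the first kind is at most
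$$\sum_{i,j}\pi_i\sum_{t<4\|P_ju_i\|/\eta}t^2\le Cm/\eta^2 .$$
The number of the second kind is bounded using (10) and (12).

**Step 2: Hashing.** Put $D=\lceil\log_2(1/\delta)\rceil$ and, for $s\ge0$,
$$B_s=8^s2^D,\qquad\eta_s=1/B_s,\qquad K_s=B_s^{21}.$$
Define
$$Y_0^\alpha=T^\alpha_{-D},\qquad Y^\alpha_s=T_s^\alpha\quad(s\ge1),\qquad d_s^\alpha=Y_s^\alpha-Y^\alpha_{s+1}.$$

The *type* of an item is its scale $t(\alpha)$, except that in the homogeneous case all items have the same type. There are at most $\Upsilon$ types. Give each item an independent infinite string of fair bits. Its *level-$s$ bucket* $c_s(\alpha)$ consists of its type and its first $\log_2K_s$ bits. The possible buckets form a forest, in which the children of a bucket are its extensions at the next level. A bucket $c$ determines the function $\psi_{j,t}$ of any item in it, which is written $\psi_{j,c}$.

For a level-$(s+1)$ bucket $c$, let
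$$X_s^c=\sum_{\alpha\text{ of the type of }c}\big(\mathbf 1[c_{s+1}(\alpha)=c]-K_{s+1}^{-1}\big)d^\alpha_s .$$
Given the items, the summands are independent and centred. By (12),
$$\mathbb E\sum_c\|X_0^c\|^2\le4(D+2)m\le CLm. \tag{14}$$

For a coordinate $j$, define the following sets of items, with their dependence on $j$ suppressed:
$$\mathcal H_s=\{\alpha:\|P_jY_s^\alpha\|>\eta_s\},\qquad \mathcal F_s=\mathcal H_s\cup\mathcal H_{s+1}\cup\{\alpha:\|P_jd_s^\alpha\|>B_s^{-4}\}.$$
Call $j$ *good* if the following hold for every $s\ge0$:

(a) the items of $\mathcal F_s$ lie in distinct level-$s$ buckets;

(b) for every level-$(s+1)$ bucket $c$,
$$\Big\|P_jX_s^c-\sum_{\alpha\in\mathcal F_s:\ c_{s+1}(\alpha)=c}P_jd_s^\alpha\Big\|\le\eta_s .$$

Let $J$ be the set of coordinates that are not good. We claim that
$$\mathbb E|J|\le C\delta m. \tag{15}$$

Fix $s$ and put $E_j=\sum_\alpha\|P_jd_s^\alpha\|^2$. By (12) and (13),
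$$\sum_j\mathbb EE_j\le CB_sm,\qquad \sum_j\mathbb E(|\mathcal H_s|+|\mathcal H_{s+1}|)\le CB_s^3m .$$
By Markov's inequality, all but an expected $Cm/B_s$ coordinates satisfy $E_j\le B_s^2$ and $|\mathcal H_s|+|\mathcal H_{s+1}|\le B_s^4$. Condition on the items and take such a coordinate. Then $|\mathcal F_s|\le2B_s^{10}$, so (a) fails with probability at most $2B_s^{20}/K_s=2/B_s$.

The vector in (b) has two parts. The centring terms of the items in $\mathcal F_s$ have total norm at most $\sqrt{|\mathcal F_s|E_j}/K_{s+1}\le\eta_s/2$. Let $v_c$ be the contribution of the items outside $\mathcal F_s$. Independent centred vectors satisfy
$$\mathbb E\Big\|\sum_\alpha\xi_\alpha\Big\|^4\le\sum_\alpha\mathbb E\|\xi_\alpha\|^4+3\Big(\sum_\alpha\mathbb E\|\xi_\alpha\|^2\Big)^2 .$$
Summing this over the buckets of all types gives
$$\sum_c\mathbb E\|v_c\|^4\le B_s^{-8}E_j+3E_j^2/K_{s+1}\le4B_s^{-6}.$$
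So $\max_c\|v_c\|>\eta_s/2$ has probability at most $64B_s^{-2}$. Since $\sum_s1/B_s\le2\delta$, (15) follows.

**Step 3: Decoding.** For $s\ge1$, let $\mathcal M_s$ be the multiset that contains one triple $(j,\theta,c_{s+1}(\alpha))$ for each atom $(2^s/\delta)P_j^T\theta$ of each $Y_s^\alpha$. The *code* is
$$\mathfrak c=(J,\mathcal M_1,\mathcal M_2,\dots).$$
Only finitely many of the multisets are nonempty. The code records the bucket of each atom, but not the item it came from. It determines $X_s^c$ for every $s\ge1$, because $c_{s+2}(\alpha)$ determines $c_{s+1}(\alpha)$.

For each $j$, define vectors $b_{j,s}(c)$, indexed by level-$s$ buckets with $s\ge1$, by downward recursion. They are zero beyond the last nonempty multiset. Otherwise, $b_{j,s}(c)$ is the longest of the vectors
$$a_{j,s}(c')=b_{j,s+1}(c')+P_jX_s^{c'},\qquad c'\text{ a child of }c, \tag{16}$$
with ties broken by a fixed rule. The $b_{j,s}$ depend only on the code. Formula (16) also defines $a_{j,0}$, which depends on $X_0$ as well.

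Let $j$ be good. Define the target values
$$b^*_s(c)=\sum_{\alpha\in\mathcal H_s:\ c_s(\alpha)=c}P_jY_s^\alpha,\qquad a^*_s(c')=\sum_{\alpha\in\mathcal F_s:\ c_{s+1}(\alpha)=c'}P_jY^\alpha_s .$$
By (a), each sum has at most one term. We show by downward induction that, in every bucket,
$$\|b_{j,s}-b_s^*\|\le7\eta_s\quad(s\ge1),\qquad\|a_{j,s}-a_s^*\|\le2\eta_s\quad(s\ge0). \tag{17}$$

For large $s$, both $b_{j,s}$ and $b_s^*$ vanish. Assume the first bound at level $s+1$. We have $Y_s^\alpha=Y_{s+1}^\alpha+d_s^\alpha$, and an item of $\mathcal F_s\setminus\mathcal H_{s+1}$ has $\|P_jY^\alpha_{s+1}\|\le\eta_{s+1}$. Together with (b), this gives
$$\|a_{j,s}-a_s^*\|\le7\eta_{s+1}+\eta_{s+1}+\eta_s=2\eta_s .$$
By (a), at most one child of $c$ has a nonzero value of $a_s^*$. Call this value $p$, with $p=0$ if there is none. If the longest vector in (16) belongs to that child, it is within $2\eta_s$ of $p$. Otherwise all the vectors in (16) have norm at most $2\eta_s$. Then $\|p\|\le4\eta_s$, and the longest is within $6\eta_s$ of $p$. Finally, $\|p-b_s^*(c)\|\le\eta_s$. This proves (17).

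Define the *active set* of the code by
$$A=\{(j,c):j\notin J,\ \|b_{j,1}(c)\|>2\}.$$
Note that $7\eta_1<1$. If $(j,c)\in A$, then by (17) the bucket $c$ contains a unique item $\alpha\in\mathcal H_1\subseteq\mathcal F_0$, and $\|P_jY_1^\alpha\|>1$. So (13) gives
$$\mathbb E|A|\le Cm. \tag{18}$$
For this item, $a_{j,0}(c)$ is within $2\eta_0$ of $P_jY_0^\alpha$, and hence within $4\eta_0\le4\delta$ of $P_ju^\alpha$.

Conversely, suppose that $j\notin J$ and that $\alpha$ contributes a nonzero term to $\tilde z_j$. Then $\|P_ju^\alpha\|>8$, so $\|P_jY_1^\alpha\|>4$ and $(j,c_1(\alpha))\in A$.

It follows that, for a fixed constant $C_0$, the pair $(y,X)=(\tilde z,X_0)$ satisfies
$$\Big|y_j-\sum_{c:(j,c)\in A}\psi_{j,c}\big(b_{j,1}(c)+P_jX^c\big)\Big|\le C_0\delta\,|\{c:(j,c)\in A\}|\qquad(j\notin J). \tag{19}$$

Any subset $J$, together with any finitely supported sequence of finite multisets of such triples, can be decoded by the same rules. For each of these countably many codes, let $\mathcal Y_{\mathfrak c}$ be the set of all pairs $(y,X)$ satisfying (19). These sets do not depend on $z$.

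**Step 4: The length of the code.** Put $\sigma_s=\delta2^{-s}/(|\Theta|\Upsilon K_{s+1})$. Consider an auxiliary experiment with independent choices. Each $j$ belongs to $J$ with probability $\delta$, and each possible triple appears in $\mathcal M_s$ exactly $k$ times with probability $(1-\sigma_s)\sigma_s^k$. Let $w(\mathfrak c)$ be the probability of the code $\mathfrak c$, so that $\sum_{\mathfrak c}w(\mathfrak c)\le1$.

There are at most $m|\Theta|\Upsilon K_{s+1}$ possible triples at level $s$, and $\log(1/\sigma_s)\le C(s+L)$. Therefore
$$\log\frac1{w(\mathfrak c)}\le C\delta m+|J|\log\frac1\delta+C\sum_{s\ge1}(s+L)|\mathcal M_s| .$$
For the random code of Step 3, (12) and (15) give
$$\mathbb E\log(1/w(\mathfrak c))\le C\delta Lm. \tag{20}$$

**Step 5: The Gaussian estimate.** Put $\lambda=\sqrt{\delta L}$ and $\mu=\sqrt{\delta/L}$, and write $\|X\|^2=\sum_c\|X^c\|^2$. Fix a code and a level-1 bucket $c$, and let $A_c=\{j:(j,c)\in A\}$. With independent standard Gaussian vectors $G_j'\in\mathbb R^q$, (F1) gives
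$$\begin{aligned}
&\mathbb E\sup_x\Big[\sum_{j\in A_c}G_j\psi_{j,c}(b_{j,1}(c)+P_jx)-\mu\|x\|^2\Big]\\
&\qquad\le\mathbb E\sup_x\Big[C\sum_{j\in A_c}\langle G'_j,P_jx\rangle-\mu\|x\|^2\Big]\le\frac{C\delta|A_c|}{\mu}.
\end{aligned}$$
Sum this over the buckets, add the error allowed by (19), and maximize freely over the coordinates in $J$. The result is
$$\mathbb E\sup_{\mathcal Y_{\mathfrak c}}\Big[\langle G,y\rangle-\lambda\sum_{j\in J}y_j^2-\mu\|X\|^2\Big]\le e_{\mathfrak c}:=\frac{|J|}{4\lambda}+C\delta|A|(1+\mu^{-1}). \tag{21}$$

Define
$$Z(G)=\sup_{\mathfrak c}\ \sup_{\mathcal Y_{\mathfrak c}}\Big[\langle G,y\rangle-2\lambda\|y\|^2-\mu\|X\|^2-e_{\mathfrak c}-\frac1\lambda\log\frac1{w(\mathfrak c)}\Big].$$
Apply (F2) to $\lambda$ times the process in (21), and sum over the codes. This gives $\mathbb Ee^{\lambda Z}\le\sum_{\mathfrak c}w(\mathfrak c)\le1$, and so $\mathbb EZ\le0$.

Now fix $G$ and $z$. Insert the random triple $(\mathfrak c,\tilde z,X_0)$ into the definition of $Z$, and average over the items and their bits. By (11), (14), (15), (18) and (20),
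$$\langle G,z\rangle\le Z(G)+C\delta^2\sum_j|G_j|+Cm\Big(\lambda+\mu L+\frac\delta\lambda+\delta+\frac\delta\mu+\frac{\delta L}\lambda\Big).$$
The last term is at most $Cm\sqrt{\delta L}$, and the right-hand side does not depend on $z$. Maximizing over $z$ and averaging over $G$ proves Lemma 2. ∎

### Appendix 2: Proofs of Theorem 1 and Proposition 2

The next lemma combines Lemma 2 with the projection argument of [16], [17].

**Lemma 4.** Assume (10). Suppose that $\mathcal N(s)=\sup_{\|u\|\le1}\langle s,H(u)\rangle$ is an even function and that $\delta L$ is below a sufficiently small constant. Then there is $s\in[-1,1]^m$, with at least $cm$ entries equal to $-1$, such that $\mathcal N(s)\le C\sqrt{\delta L}$.

*Proof.* Apply Lemma 2 to the admissible functions $mh_j(\cdot/\sqrt m)$. The resulting set $\mathcal C$ contains $0$ and has support function $m\mathcal N$. The support function of its intersection with a ball centred at $0$ is the infimal convolution of the two support functions. Hence
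$$\mathbb E\inf_s\big[m\mathcal N(s)+\sqrt m\,\|G-s\|\big]\le\lambda_0m,\qquad\lambda_0=C\sqrt{\delta L}. \tag{22}$$
We may assume that $\lambda_0\le1/50$ and that $m\ge1/\delta$ is large.

Let $\mathcal K=\{s:\mathcal N(s)\le5\lambda_0\}$. For $I\subseteq[m]$, let $\mathcal K_I$ consist of the points of $\mathcal K$ that vanish on $I$. Apply (22) with $h_j$ replaced by zero for $j\in I$, and then set these coordinates of $s$ to zero. Markov's inequality, applied to (22) and to $\sum_{j\in I}G_j^2$, shows that with probability at least $1/2$,
$$\operatorname{dist}(G,\mathcal K_I)\le5\lambda_0\sqrt m+2\sqrt{|I|}.$$
By Gaussian concentration, the distance exceeds this bound by more than $\sqrt m/10$ with probability at most $e^{-m/200}$.

Choose $c\le1/400$ so small that at most $e^{m/400}$ sets have $|I|\le cm$. There is then a value of $G$ such that $\|G\|\ge0.9\sqrt m$ and $\operatorname{dist}(G,\mathcal K_I)\le0.3\sqrt m$ for all these sets.

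Let $s^*$ be the point of $\mathcal K\cap[-\frac12,\frac12]^m$ nearest to $G$, and put $I=\{j:|s_j^*|=\frac12\}$. Then $\|G-s^*\|\ge0.4\sqrt m$. By convexity, $s^*$ remains the nearest point when the inactive constraints, those with $j\notin I$, are dropped. The enlarged set contains $\mathcal K_I$, so $|I|>cm$. One of $\pm2s^*$ has the required properties. ∎

*Proof of Theorem 1.* Put $\bar P_j=\operatorname{diag}(P_j,\|P_j\|_F/\sqrt r)$ and $\hat P_j=I_4\otimes\bar P_j$. Let $h_j$ ignore the added coordinate, and define
$$\hat h_j(p^1,p^2,p^3,p^4)=h_j(p^1)-h_j(p^2)+\|p^3\|^2-\|p^4\|^2 .$$
This function is admissible by the Cauchy–Schwarz inequality, and it is homogeneous if $h_j$ is. The function
$$\mathcal D(a)=\sup_{\|u\|\le1}\sum_ja_j\hat h_j(\hat P_ju)$$
is a seminorm, and $\mathcal D(\omega-\mathbf 1)$ bounds both errors in (4).

Start from $\omega=\mathbf 1$. Suppose that the current weights have $M$ nonzero entries and that $\mathcal D(\omega-\mathbf 1)\le1$. Then $\sum_j\omega_j\hat P_j^T\hat P_j\preceq2I$. The added coordinate gives $\sum_j\omega_j\|P_j\|_F^2\le2r$, so $\sum_j\omega_j\|\hat P_j\|_F^2\le16r$.

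Select $m=\lceil M/2\rceil$ indices as in step 3 of Algorithm 1. For these indices, take the matrices $\sqrt{\omega_j/2}\,\hat P_j$ and the admissible functions $(\omega_j/2)\hat h_j(\cdot/\sqrt{\omega_j/2})$. When $M\ge32r$, they satisfy (10) with $\delta=16r/M$.

Let $s$ be given by Lemma 4, and replace each selected $\omega_j$ by $(1+s_j)\omega_j$. The support shrinks by a constant factor. The change in $\omega$ has seminorm $2\mathcal N(s)$, which is at most
$$e(M)=C\sqrt{(r/M)\big(\log(M/r)+\ell_0\big)} .$$
Here $\ell_0=0$ in the homogeneous case and $\ell_0=\log\log(4r)$ otherwise.

Repeat while $M>M_*=C_1r\varepsilon^{-2}\mathcal L(r,\varepsilon)$. The support sizes decrease geometrically, so the changes have total seminorm at most $Ce(M_*)$. For large $C_1$, this total is at most $\varepsilon$, and $\delta L$ is small at every step. The hypotheses of each step therefore hold by induction, and the final weights satisfy (4). ∎

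*Proof of Proposition 2.* This is a standard chaining argument. Assume (10). By Lemma 3, $T_t(u)$ takes at most $(1+m|\Theta|)^{\delta/t^2}$ values on the unit ball. Two points with the same value satisfy $\max_j\|P_j(u-u')\|\le4t$, and hence $\|H(u)-H(u')\|\le8t$. Also, $\|H(u)\|\le\sqrt\delta$.

For uniform signs $s$, Dudley's entropy bound, truncated at radius $1/m$, gives
$$\mathbb E\mathcal N(s)\le \frac C{\sqrt m}+C\int_{1/m}^{2\sqrt\delta}\frac{\sqrt{\delta\log m}}t\,dt\le C\sqrt{\delta\log^3m}.$$
The function $\mathcal N$ is convex and $\sqrt\delta$-Lipschitz, so $\mathbb P(\mathcal N>\mathbb E\mathcal N+t)\le e^{-ct^2/\delta}$ [26]. Thus, with probability at least $1-\nu/m^2$,
$$\mathcal N(s)\le C\sqrt{\delta\big(\log^3m+\log(1/\nu)\big)} .$$
Use this in place of Lemma 4 in the preceding proof. The errors again sum geometrically to at most $\varepsilon$, and the failure probabilities sum to at most $\nu$. ∎

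### Appendix 3: Proofs of Corollary 1 and Theorem 2

*Proof of Corollary 1.* Let $u_j^T$ be the rows of $U$ and $v_j$ the columns of $V$. Apply Theorem 1 with $q=3$, accuracy $\varepsilon/2$ and
$$P_j=\operatorname{diag}\Big(\frac{v_j^T}{a'},\frac{u_j^T}{a},\frac{\|u_j\|}{\|U\|_F}\Big),\qquad h_j(p)=\frac{p_1\phi_j(\sqrt2a\rho\,p_2)}{\sqrt2a\rho}.$$
Put $S=\operatorname{diag}(\omega)$. For $\|y'\|\le1$ and $\|y\|\le\rho$, take $u=(y',y/\rho,0)/\sqrt2$. The first sum in (4) then equals $\langle y',V(S-I)\Phi(Uy)\rangle/(2aa'\rho)$, which proves (5). The three diagonal blocks of the second bound in (4) give (6). The last statement follows by scaling $y$. ∎

*Proof of Theorem 2.* Centre the network at $x_0$, taking $x_0=0$ and $\rho=1$ in part (i). A neuron whose pre-activation at $x_0$ is $\xi_j$ receives the activation function $\phi_j(s)=\phi(\xi_j+s)-\phi(\xi_j)$. The network becomes
$$y^0=x-x_0,\qquad y^{k+1}=\Phi^{k+1}(W^ky^k),\qquad f(x)=f(x_0)+W^ly^l .$$
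Replacing $W^k$ by $W^kS_k$ in these equations gives a network of the form (2). Its biases keep all pre-activations at $x_0$ unchanged.

Put $a_k=\|W^k\|$, $\eta=\varepsilon/(4l)$ and $S_{l+1}=I$. As in [10], the layers are treated from last to first. For $k=l,\dots,1$, obtain $S_k$ from Corollary 1 with accuracy $\eta$, radius $\rho a_0\cdots a_{k-2}$ and
$$U=W^{k-1},\quad a=a_{k-1},\qquad V=S_{k+1}^{1/2}W^k,\quad a'=\sqrt{1+\eta}\,a_k .$$
By (6) at the preceding step, $\|V\|\le a'$ and $r\le1+\operatorname{sr}(W^{k-1})+2\operatorname{sr}(W^k)$. This gives the stated widths. By (6) at the present step,
$$\|S_{k+1}^{1/2}W^kS_k^{1/2}\|\le(1+\eta)a_k. \tag{23}$$

Let $g_k$ be the centred network in which only $S_k,\dots,S_l$ have been inserted, so that $g_{l+1}=f$ and $g_1=g$. The networks $g_k$ and $g_{k+1}$ have the same $y^k$. Their next pre-activations, or their outputs if $k=l$, differ by $W^k(S_k-I)y^k$. By (5),
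$$\|S_{k+1}^{1/2}W^k(S_k-I)y^k\|\le\eta(1+\eta)\rho\,a_0\cdots a_k .$$
An element-wise 1-Lipschitz map does not increase distances in the seminorm $\|S_i^{1/2}\cdot\|$. So (23) gives $\|g_k(x)-g_{k+1}(x)\|\le\eta(1+\eta)^l\Pi\rho$ on the ball. Summing over $k$ gives an error of at most $\varepsilon\Pi\rho$. In part (i), both networks are positively homogeneous, so the bound extends to all $x$.

The same propagation, starting from $\|S_1^{1/2}W^0\|\le(1+\eta)a_0$, bounds the Lipschitz constant of $g$ by $(1+\eta)^{l+1}\Pi\le(1+\varepsilon)\Pi$. ∎

### Appendix 4: Proof of Proposition 1

Apply the homogeneous case of Corollary 1 with
$$U=(\kappa_RR^{-1})^{1/2},\qquad V=(Q/\kappa_Q)^{1/2},\qquad a=a'=1,\qquad\varepsilon^2=\frac{\kappa_R}{2\kappa_Q}.$$
By (9a), $r\varepsilon^{-2}\le4\tau$, which gives the stated order. Since $U$ is invertible, the vector $e=(S-I)\phi(\zeta)$ satisfies
$$e^TQe\le\tfrac12\zeta^TR\zeta\qquad\text{for every }\zeta\in\mathbb R^N. \tag{24}$$

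Take $z=\check z$, $e=(S-I)\check z$ and $\iota=1$ in (9b). Then $z=\phi(\zeta)$, so the multiplier term is non-negative by Lemma 1 with $\xi=0$. Together with (24), this gives $e^TQe\le\gamma_x\|x\|^2+\gamma$.

Next take $v=\check z-\check x$ in (9c). The pre-activations of the two networks differ by $W(v+e)$, and $g(x)-f(x)=W^f(v+e)$. Lemma 1 gives $\|f(x)-g(x)\|^2\le e^TQe$, and (3) follows. ∎

*Verification of Remark 2.* Write $|W|=(W^TW)^{1/2}$, $B=[W_0\ b]$, $\bar x=(x,\iota)$ and $E=e^T|W|e$. Put $\mathcal P=|W^T|+BB^T+I/N$. We have $W=|W^T|^{1/2}O|W|^{1/2}$ for an orthogonal $O$, and $\|We\|^2\le E/2$. Hence
$$\begin{aligned}
\zeta^T\mathcal P^{-1}\zeta&\le(z+e)^T|W|(z+e)+\|\bar x\|^2\le\|z\|^2+2E+\|\bar x\|^2,\\
2z^T(\zeta-z)&\le\|\zeta\|^2-\|z\|^2\le-\tfrac14\|z\|^2+\tfrac32E+3\|\bar x\|^2,\\
2v^T(W(v+e)-v)&\le-\tfrac12\|v\|^2+E,\\
\|W^f(v+e)\|^2&\le2\|v\|^2+2\|W^fe\|^2 .
\end{aligned}$$
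So (9) holds with
$$R=\varepsilon^2\mathcal P^{-1},\quad Q=8\big(|W|+(W^f)^TW^f\big),\quad\Lambda_1=4\varepsilon^2I,\quad\Lambda_2=4I,$$
$$\kappa_R=\varepsilon^2/3,\quad\kappa_Q=12,\quad\tau=36\varepsilon^{-2}\big(1+\|W\|_*+\|B\|_F^2+\|W^f\|_F^2\big).$$

### Appendix 5: Proof of Theorem 3

**Part (i).** When $d$ is a power of $4$, there are $d/2+1$ orthonormal bases of $\mathbb R^d$ such that vectors from different bases have inner product $\pm d^{-1/2}$ [27]. Let $w_1,\dots,w_{Kd}$ be the vectors of $K$ of these bases, where
$$K=\min\{d/2,\lfloor1/(900\varepsilon^2)\rfloor\}.$$
Let $W^0$ have rows $w_j^T/\sqrt K$, and put $W^1=(W^0)^T$. Both matrices have norm one, and
$$f(x)=\frac1K\sum_jw_j\operatorname{ReLU}(w_j^Tx).$$

Take $x=G/\sqrt d$, with $G$ standard Gaussian in $\mathbb R^d$. The assumed bound gives $\mathbb E\|f-g\|^2\le2\varepsilon^2$. Project $f-g$ onto the Hermite polynomials of degree four in $G$. For unit vectors $w$, the map $\mathrm{He}_4(w^TG)/\sqrt{24}\mapsto w^{\otimes4}$ extends to an isometry. The projection of any square-integrable function of $w^TG$ is a multiple of this polynomial, and for the ReLU the multiple is $-(48\pi)^{-1/2}$. Thus, for some scalars $t_i$,
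$$2\varepsilon^2\ge\frac1{48\pi K^2d}\Big\|\sum_jw_j^{\otimes5}-\sum_{i=1}^Mt_i\,a_i\otimes u_i^{\otimes4}\Big\|_F^2 .$$

Regard the tensors as $d^2\times d^3$ matrices. The second sum has rank at most $M$. The first is $F_2F_3^T$, where $F_k$ has columns $w_j^{\otimes k}$. The inner products of the $w_j$ give
$$F_3^TF_3=(1-1/d)I+F_1^TF_1/d\succeq\tfrac34I .$$
Moreover, $F_2^TF_2$ acts as the identity on vectors whose entries sum to zero within each basis. These vectors form a space of dimension $K(d-1)$. So $F_2F_3^T$ has at least $K(d-1)\ge3Kd/4$ singular values whose squares are at least $3/4$.

If $M\le Kd/4$, the Eckart–Young theorem gives
$$2\varepsilon^2\ge\frac1{48\pi K^2d}\cdot\frac34\cdot\frac{Kd}2=\frac1{128\pi K}.$$
This contradicts $K\le1/(900\varepsilon^2)$. Hence $M>Kd/4$.

**Part (ii).** The construction places a different sign pattern at each input scale. Let $K$ be the largest power of two not exceeding $1/(225\varepsilon^2)$. Put $k=\lfloor\frac12\log_2\log d\rfloor$ and $D=kK$.

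Let $\Omega$ be a list of $K^4$ vectors in $\{\pm1\}^K$ whose coordinates are uniform and four-wise independent. Such a list is obtained by evaluating all polynomials of degree at most three over $\mathbb F_K$ and applying a nontrivial additive character. For $\sigma$ uniform in $\Omega$, we have $\mathbb E\langle\sigma,v\rangle^4\le3\|v\|^4$. Hölder's inequality then gives $\mathbb E|\langle\sigma,v\rangle|\ge\|v\|/\sqrt3$.

List the vectors $\sigma'\otimes\sigma$, with $\sigma'\in\{\pm1\}^k$ and $\sigma\in\Omega$, as $a^1,\dots,a^n\in\{\pm1\}^D$. The assumption on $\varepsilon$ gives $n=2^kK^4\le(\log d)/225^4$, so $2n\,16^n\le d$.

Suppose that $e\in\mathbb R^D$ has at least $D/2$ entries equal to $-1$. Split it into $k$ groups $e^1,\dots,e^k$ of length $K$. A group with $p$ such entries has norm at least $\sqrt p\ge p/\sqrt K$. Optimizing over $\sigma'$ and averaging over $\sigma$ gives
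$$\max_\nu\langle a^\nu,e\rangle\ge\sum_{i=1}^k\frac{\|e^i\|}{\sqrt3}\ge\frac D{2\sqrt{3K}}. \tag{25}$$

For $i\in[D]$, let $\phi_i$ vanish outside $(0,D^{-1/2})$ and interpolate linearly between the endpoints of this interval and the values
$$\phi_i(4^{-\nu}D^{-1/2})=\tfrac12a_i^\nu\,4^{-\nu}D^{-1/2},\qquad\nu\in[n].$$
Its slopes have modulus at most $5/6$, so $\phi(s)=\sum_i\phi_i(s-3i)$ is 1-Lipschitz. Use one neuron for each $(p,i)\in[d]\times[D]$. It has bias $3i$ and is connected to input $p$ and output $p$, with both weights equal to $D^{-1/2}$. Both weight matrices have norm one, and on the unit ball
$$f_p(x)=D^{-1/2}\sum_i\phi_i(x_pD^{-1/2}).$$

Consider a network (2) with at most $dD/4$ neurons and weights $\omega_{p,i}$. First suppose that it keeps the hidden biases. At least $d/2$ indices $p$ retain at most $D/2$ neurons. For each of them, (25) applies to $e=(\omega_{p,i}-1)_i$ and is attained at some $\nu$. At least $d/(2n)\ge16^n$ indices share the same $\nu$.

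Set $x_p=4^{-\nu}$ at exactly $16^\nu$ of these indices, and $x_p=0$ elsewhere. Then $\|x\|=1$, and each chosen coordinate of $(g-f)(x)-(g-f)(0)$ is at least $4^{-\nu}/(4\sqrt{3K})$. The error at $x$ or at $0$ is therefore at least
$$\frac1{8\sqrt{3K}}\ge\frac{15\varepsilon}{8\sqrt3}>\varepsilon .$$
So more than $dD/4\ge c\,d\varepsilon^{-2}\log\log d$ neurons are needed.

This is the case asserted in part (ii), under the convention for (2) used throughout the paper: the biases $\beta^k$ of hidden neurons are not free parameters, but are fixed by keeping the pre-activations at the centre of the input ball unchanged, as in Appendix 3. Since $S_0=I$, this means $\beta^0=b^0$. The output bias may be arbitrary. No lower bound is claimed in part (ii) for networks whose hidden biases are re-optimized. ∎

### Appendix 6: Some remarks about the results

*Scale of the error.* Theorem 2 measures the error relative to the product of the spectral norms, which can exceed the true gain of a deep network by a large factor. It gives a reduction only when a layer is wide compared with the stable ranks of its weights. A sufficiently wide hidden layer between two $d$-dimensional signals always meets this condition.

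*Computation.* Proposition 1 is an SDP and Algorithm 1 runs in polynomial time. The proof of Lemma 4 projects onto a convex set for which no efficient separation procedure is given. The constants have not been optimized.

*Scope of the lower bounds.* Both parts of Theorem 3 concern reduced networks with one hidden layer. Part (i) allows arbitrary new neurons. Part (ii) concerns the selection and rescaling of existing neurons, with their incoming weights and biases kept, which is the operation used in Theorem 2(ii) when $l=1$.
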